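# The Price of Differential Privacy in Multiplicative Depth: Tight Bounds for Encrypted Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) training under fully homomorphic encryption (FHE) must turn encrypted per-sample gradients into a private average using only additions and multiplications. We determine how many samples this takes at every polynomial degree. Suppose privacy is required for all gradients in $\mathbb R^m$ of norm at most $R$, and error $\alpha$ is required with probability $1-\beta$ when the norms are at most $1$. In high dimension, up to logarithmic factors, the optimal sample size at degree $k$ is

$$\frac{\sqrt m}{\alpha\epsilon}\cdot\min\Big\{1+\frac Rk,\ \ \frac1\beta\Big(\frac{\sqrt m}{\alpha}\Big)^{1/(2k-1)}\Big\}.$$

Polynomial clipping attains the first branch. The second comes from a new mechanism that never bounds a gradient and whose depth does not depend on $R$. The lower bound is unconditional and allows arbitrary pre-sampled noise. When $R$ is polynomial in $m$, near-optimal sample size therefore costs depth $(1+o(1))\log_2\log m$ at constant failure probability, and $(1+o(1))\log_2R$ at polynomially small failure probability. The new mechanism also gives provably private one-pass training of any polynomial network, without clipping, a barrier, or a certified approximation interval.

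## 1 Introduction

In the outsourced training protocol of Zhou et al. (2026), a client encrypts its data together with pre-sampled noise, and a server runs noisy gradient descent on the ciphertexts. The main cost is multiplicative depth. Their clipped baseline spends 15 of its 24 levels per iteration on clipping, and it can still lose its privacy guarantee when an input leaves an approximation interval. They therefore remove clipping, confine the weights with a barrier, and calibrate the noise to a certified worst-case gradient norm.

One design pays for privacy with depth, and the other pays with worst-case noise. Without privacy, averaging needs no ciphertext multiplication. This suggests a question about all designs at once:

> *How much multiplicative depth does privacy itself require, if the client may pre-sample any noise and the server may use it in any polynomial way?*

**The barrier for clipping.** Normalize ordinary gradients to norm at most $1$, and let $R$ be the largest norm that cannot be ruled out. For a polynomially approximated network, $R$ can be enormous. By Bernstein's inequality, a polynomial that is close to the identity on $[-1,1]$ and of size $O(1)$ on $[-R,R]$ has degree $\Omega(R)$. Clipping thus costs about $\log_2R$ levels.

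**Getting around it.** Privacy does not require bounded polynomials. We let a large gradient destroy the output by drowning it in noise. We then make this event deniable: each record is sampled only rarely, and the mechanism occasionally destroys its own output at a random scale. This takes very little depth, but it forces a nonzero failure probability. We prove that the better of this method and clipping is optimal up to logarithmic factors.

### 1.1 Related Work

**Bounding values under FHE.** Cheon et al. (2020) and Cheon et al. (2022) construct polynomial circuits for comparison and for evaluation on wide intervals, with depth logarithmic in the ratio of range to resolution. Zhou et al. (2026) prove DP for encrypted training of smooth convex linear models and leave neural networks open. These works do not bound the depth of general private mechanisms from below.

**Data-dependent noise.** Noise whose scale depends on the data goes back to smooth sensitivity (Nissim et al., 2007), and Bun and Steinke (2019) hide that scale with a random multiplier. Their scale changes by a small factor between neighboring datasets, whereas ours can change by a factor of order $R^k$. We combine their multiplier idea with amplification by subsampling (Kasiviswanathan et al., 2011). Blocki et al. (2012) obtain privacy by multiplying data with Gaussian matrices. Béthune et al. (2024) avoid clipping through weight-based sensitivity bounds. The clipping-free guarantees of Şimşekli et al. (2024), and the "name-and-shame" estimator used by Kamath et al. (2023), charge the disclosure of a record to $\delta$. Our sample size is polylogarithmic in $1/\delta$.

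**Lower bounds.** Fingerprinting (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021) gives the bound $\sqrt m/(\alpha\epsilon)$, up to logarithms, which depends on neither degree nor range. It is the starting point of our proof. Other restrictions studied in combination with DP include low bias (Kamath et al., 2023; Nikolov and Tang, 2024) and sublinear time (Blocki et al., 2024). Chen et al. (2026) use the low-degree heuristic as evidence that certain private estimation tasks are computationally hard. Here the degree constrains the mechanism itself, and the task is easy on plaintext.

### 1.2 Our Contributions

**A tight trade-off.** We determine the sample complexity of private aggregation at every degree, up to logarithmic factors (Sec. 3). For constant $\epsilon,\alpha,\beta$ and $\sqrt m\le R\le m^{O(1)}$, it is as follows.

| Degree $k$ | 1 | 2 | 3 | 4 | $\log m$ |
|---|---|---|---|---|---|
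| Optimal sample size | $m$ | $m^{2/3}$ | $m^{3/5}$ | $m^{4/7}$ | $m^{1/2}$ |

At all of these degrees, clipping and worst-case calibration both need about $R\sqrt m$ samples.

**Depth independent of the range.** Algorithm 1 has depth $\lceil\log_2(k+1)\rceil$, and $R$ enters its sample size only through logarithms (Sec. 4).

**An unconditional depth lower bound.** To our knowledge, this is the first lower bound on the multiplicative depth of arbitrary DP mechanisms. It assumes nothing about circuit size or about moments of the output (Sec. 5).

**Polynomial networks.** We obtain private training for arbitrary polynomial gradients, with $\log_2\log n+O(1)$ extra levels per iteration at batch size $n$ (Sec. 6).

## 2 Notation and Background

Norms are Euclidean unless stated otherwise, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. A dataset is $D=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^m$, and $\bar x$ is its mean. Neighboring datasets differ in one entry.

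### 2.1 Polynomial Mechanisms

**Definition 2.1 (Degree).** A mechanism of degree $k\ge1$ is a measurable map $M(D;Z)\in\mathbb R^m$ with two properties. The seed $Z$ has an arbitrary law that does not depend on $D$. For every fixed $Z$, the map is a polynomial of total degree at most $k$ in the entries of $D$.

A circuit of multiplicative depth $d$, applied to encrypted data and pre-sampled noise, is a mechanism of degree $2^d$.

**Definition 2.2 (Private aggregator).** $M$ is a private aggregator if the following hold.

- *Privacy.* $\Pr[M(D)\in\mathcal O]\le e^\epsilon\Pr[M(D')\in\mathcal O]+\delta$ for every measurable $\mathcal O$ and all neighbors whose entries have norm at most $R$.
- *Accuracy.* $\Pr[\|M(D)-\bar x\|\le\alpha]\ge1-\beta$ whenever all entries have norm at most $1$.

Let $N_k$ be the least $N$ for which a private aggregator of degree $k$ exists.

Clipping followed by Gaussian noise provides these two guarantees in plaintext DP gradient descent. We write

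$$\kappa=\sqrt m/\alpha,\qquad \ell=\log(R/\delta).$$

**Assumption 2.3 (High-dimensional regime).** For a sufficiently small absolute constant $c_0$,

$$0<\epsilon\le1,\quad R\ge2,\quad 0<\beta\le c_0,\quad m^{-1/3}\le\alpha\le c_0,\quad 0<\delta\le(\epsilon\alpha\beta/m)^2,\quad m\ge\ell^4 .$$

This assumption is in force in Sections 3–5. It makes $\ell$ and $m$ larger than any prescribed constant.

### 2.2 Standard Tools

**(F1) Gaussian mechanism** (Dwork and Roth, 2014, Thm. A.1). For $\epsilon_0\in(0,1)$, the laws $\mathcal N(y,s^2I)$ and $\mathcal N(y+u,s^2I)$ are $(\epsilon_0,\delta)$-indistinguishable if $s>\sqrt{2\log(1.25/\delta)}\,\|u\|/\epsilon_0$.

**(F2) Concentration.** If $\xi\sim\mathcal N(0,I_m)$, then $\Pr[\|\xi\|>2\sqrt m]\le e^{-m/2}$. If independent centered vectors have norms at most $1$ and expected squared norms summing to at most $n$, then the norm of their sum exceeds $y$ with probability at most $2\exp(-y^2/(2n+2y/3))$ (Pinelis, 1994).

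**(F3) Anti-concentration** (Carbery and Wright, 2001). For a real polynomial $P$ of degree at most $d$ under a log-concave probability measure, and any $y>0$,

$$(\mathbb E|P|)^{1/d}\,\Pr[|P|\le y]\le Cd\,y^{1/d}.$$

## 3 The Trade-off between Samples and Depth

**Theorem 3.1.** *For $k\ge1$, let $B_k=\kappa\min\{1+R/k,\ \kappa^{1/(2k-1)}/\beta\}$. Then*

$$c\,\ell^{-8}B_k/\epsilon\ \le\ N_k\ \le\ C\ell^3B_k/\epsilon .$$

*The upper bound is attained by explicit circuits of depth at most $\log_2k+O(1)$.*

The lower bound is Theorem 5.1. The upper bound is the better of Theorem 4.1 and Proposition 4.3. For $k>\ell$ we apply Theorem 4.1 at degree $\lfloor\ell\rfloor$, where $\kappa^{1/(2\lfloor\ell\rfloor-1)}\le e$.

**Corollary 3.2 (Depth of privacy).** *Fix $\epsilon$, $\alpha$ and $A\ge4$. Let $R=m^{\Theta(1)}$ and $\delta=m^{-\Theta(1)}$. As $m\to\infty$, the least depth of a private aggregator on at most $\sqrt m\log^Am$ samples is*

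- *$(1+o(1))\log_2\log m$ if $\beta$ is constant;*
- *$(1+o(1))\log_2R$ if $\beta=m^{-\Theta(1)}$.*

*Proof.* This sample size forces the minimum in $B_k$ to be polylogarithmic. The first branch is polylogarithmic only if $k\ge R/\operatorname{polylog}m$. For constant $\beta$, the second is polylogarithmic only if $k=\Omega(\log m/\log\log m)$. For $\beta=m^{-\Theta(1)}$, it never is. Conversely, $k=\lceil\log m\rceil$ and $k=\lceil R\rceil$ suffice in the respective cases. ∎

## 4 Private Aggregation without Clipping

Let $L=k\ell$. For $b\in(0,1/2]$, define a random variable $U\sim\varpi_b$ as follows. With probability $1-b$, it is uniform on $[0,1]$. With probability $b$, it is exponential with mean $L$, and we then call the draw *heavy*.

---

**Algorithm 1** Aggregation with self-scaling noise.

**Input:** $x_1,\dots,x_N$ and a degree $k$.

1. Set $b=\beta/2$, $q=\epsilon\beta/(60L)$, $n=qN$, $r=n^{1/(2k)}$ and $\sigma=3r\sqrt\ell/n$.
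2. Put each index in $S$ independently with probability $q$.
3. Independently draw $U\sim\varpi_b$, standard Gaussian vectors $\xi_0,\xi_1,\dots$, and $m\times m$ standard Gaussian matrices $A_1,A_2,\dots$.
4. Let $H_i=\|x_i\|^k\xi_i$ if $k$ is even, and $H_i=\|x_i\|^{k-1}A_ix_i$ if $k$ is odd.

**Output:** $\displaystyle\frac1n\sum_{i\in S}x_i+\sigma e^U\Big(\xi_0+r^{-k}\sum_{i\in S}H_i\Big)$.

---

All randomness is independent of the data. The client can multiply the Gaussians by their scalar coefficients before encrypting them, so the circuit has depth $\lceil\log_2(k+1)\rceil$. As usual with subsampling, $S$ is not released.

**Theorem 4.1.** *Algorithm 1 is a private aggregator of degree $k$ whenever*

$$N\ge Ck\ell^2\,\frac{\kappa^{2k/(2k-1)}}{\epsilon\beta}.$$

Given $S$ and $U$, the noise is spherical Gaussian with standard deviation $\sigma e^U\Lambda(S)$, where

$$\Lambda(S)^2=1+\sum_{i\in S}(\|x_i\|/r)^{2k}.\tag{1}$$

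Each record thus brings enough noise to hide its own shift of the mean. What it can still reveal is the scale of the noise, which is a single number. The next lemma shows that heavy draws imitate every possible scale.

**Lemma 4.2 (Imitation).** *Let $0<\Lambda_0\le\Lambda_1\le e^L\Lambda_0$ and $3\sqrt\ell\,\|u\|\le\sigma\Lambda_1$. Let $U\sim\varpi_b$ and $\xi\sim\mathcal N(0,I)$ be independent, and put $K=15L/b$. For every $y\in\mathbb R^m$ and measurable $f:\mathbb R^m\to[0,1]$,*

$$\mathbb Ef(y+u+\sigma e^U\Lambda_1\xi)\le K\,\mathbb E\big[\mathbf 1_{\rm heavy}\,f(y+\sigma e^U\Lambda_0\xi)\big]+\delta .$$

Sampling at rate about $\epsilon/K$ converts the factor $K$ into $e^\epsilon$. The other branch of Theorem 3.1 is a routine Chebyshev construction.

**Proposition 4.3 (Polynomial clipping).** *A private aggregator of degree $k$ and depth at most $\log_2k+O(1)$ exists whenever $N\ge C\ell^2\kappa(1+R/k)/\epsilon$.*

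Appendix A proves these three statements.

## 5 Lower Bound for All Polynomial Mechanisms

**Theorem 5.1.** *Every private aggregator of degree $k$ has $N\ge c\,\ell^{-8}B_k/\epsilon$.*

Move one record along a line. For a fixed seed, the output is a polynomial in the position of that record. Privacy makes this polynomial small with probability $1-O(\beta)$ at each position, but it need not be small at all positions simultaneously. We therefore need a Bernstein inequality that tolerates an exceptional set. We measure that set by $\lambda(E)=\int_Ed\tau/\tau$.

**Lemma 5.2 (Bernstein inequality with exceptions).** *Let $V$ be a polynomial of degree at most $k$ with values in a normed space, and let $\rho\ge3k$. Suppose $\max_\pm\|V(\pm\tau)\|\le A$ for all $\tau\in[1,\rho]$ outside a set of $\lambda$-measure at most $1$. Then for $|t|\le1$,*

$$\|V(t)-V(-t)\|\le6kA/\rho .$$

The proof carries the node-moving argument for the inequality of Remez (1936) over to the logarithmic scale. Related estimates in logarithmic measure go back to Beurling (1933). Appendix B proves the lemma and the theorem.

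## 6 Private Training of Polynomial Networks

Let $h(w;z)\in\mathbb R^m$ be any polynomial in the weights $w\in\mathbb R^m$ and a record $z$ from a compact set. An example is the approximate backpropagation gradient of Zhou et al. (2026). For any $\Theta>0$, there are $R\ge2$ and an integer $\nu\le\deg h$ such that

$$\|h(w;z)\|\le R\max\{1,\|w\|^2/\Theta\}^\nu\qquad\text{for all }w,z.\tag{2}$$

Only $\log R$ will matter, so a crude bound from the coefficients of $h$ can be used.

---

**Algorithm 2** One-pass training with self-scaling noise.

**Input:** Records $z_1,\dots,z_N$, number of steps $T$, learning rate $\eta$, degree $k$, and a public initial point $w_1$.

1. Set $b=\beta/(2T)$ and $q=\epsilon\beta/(120k\ell^2T)$. Define $n,r,\sigma$ from $q$ as in Algorithm 1.
2. Independently assign each record to one of the batches $S_1,\dots,S_T$, each with probability $q$, or leave it unused.
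3. For $t=1,\dots,T$, form $H_i$ from $x_i=h(w_t;z_i)$ with fresh randomness, draw a fresh $U\sim\varpi_b$ and $\xi_0$, and set

$$w_{t+1}=w_t-\eta\Big[\frac1n\sum_{i\in S_t}x_i+\sigma e^U\Big(F(w_t)\xi_0+r^{-k}\sum_{i\in S_t}H_i\Big)\Big],\qquad F(w)=1+\Big(\frac{\|w\|^2}{\Theta}\Big)^{\nu k}.$$

**Output:** $w_1,\dots,w_{T+1}$.

---

**Theorem 6.1.** *Assume (2), $\epsilon\le1$, $\beta\le1/2$, $\delta\le1/3$ and $n\ge1$. Then Algorithm 2 is $(\epsilon,\delta)$-DP.*

*With probability at least $1-\beta/2$, no draw is heavy. Consider a step with a non-heavy draw at which $\|w_t\|^2\le\Theta$, $|S_t|\le2n$, and the batch gradients have norm at most $1$. Its gradient noise is conditionally Gaussian, with standard deviation at most $20r\sqrt\ell/n$ per coordinate.*

The proof is in Appendix C.

**Remark 6.2.** For $n\ge2$ and $k=\lceil\log n\rceil$, we have $r\le\sqrt e$. The noise then has the same order as that of the Gaussian mechanism on a clipped batch at a constant privacy level. The depth per iteration exceeds that of $h$ by at most $\log_2\log n+O(1)$. A badly chosen approximation interval can still ruin the model, but it cannot invalidate the privacy guarantee.

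## 7 Discussion and Limitations

The depth needed for privacy is governed by how often the computation may fail. If occasional failure is acceptable, a few levels handle a very large range. If failure must be polynomially rare, the depth of clipping is unavoidable at near-optimal sample size.

Our results are theoretical. We ran no experiments, and we did not optimize constants or powers of $\ell$. As in the analysis of Zhou et al., arithmetic is exact and real. Rounding and modular overflow are not modeled, and overflow is a concern in Algorithm 2 after a destroyed step. Algorithm 2 uses only an $\epsilon\beta/(120k\ell^2)$ fraction of the data, and we do not claim that it is an optimal learner.

The lower bound concerns an aggregator that receives encrypted gradients and returns the estimate itself, as the next homomorphic iteration requires. It does not cover plaintext preprocessing, nonlinear decoding after decryption, or non-polynomial operations supplied by bootstrapping.

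## Impact Statement

These results can help designers of encrypted training systems budget depth for privacy. A deployment of our mechanisms would first need a finite-precision privacy analysis.

## References

- L. Béthune et al. DP-SGD without clipping: the Lipschitz neural network way. *ICLR*, 2024.
- A. Beurling. *Études sur un problème de majoration*. Thesis, Uppsala, 1933.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.
- M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
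- T. Cai, Y. Wang, L. Zhang. The cost of privacy. *Annals of Statistics*, 2021.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
- J. H. Cheon, D. Kim, D. Kim. Efficient homomorphic comparison methods with optimal complexity. *ASIACRYPT*, 2020.
- J. H. Cheon, W. Kim, J. H. Park. Efficient homomorphic evaluation on large intervals. *IEEE TIFS*, 2022.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
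- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkov*, 1936.
- U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping. arXiv:2403.02051, 2024.
- Y. Zhou, M. Liang, I. Brugere, D. Dervovic, Y. Guo, A. Polychroniadou, M. Wu, D. Dachman-Soled. Revisiting ML training under fully homomorphic encryption: convergence guarantees, differential privacy, and efficient algorithms. arXiv:2605.27782, 2026.

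## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

We first remove the shift $u$ and then change the scale. Since $U\ge0$, applying (F1) with $\epsilon_0=1/2$ conditionally on $U$ gives

$$\mathbb Ef(y+u+\sigma e^U\Lambda_1\xi)\le\sqrt e\;\mathbb Ef(y+\sigma e^{U+s}\Lambda_0\xi)+\delta,\qquad s=\log(\Lambda_1/\Lambda_0)\in[0,L].$$

The heavy part of $\varpi_b$ has density $\omega(v)=(b/L)e^{-v/L}$ on $v\ge0$. We compare the two parts of the density of $U+s$ with $\omega$.

- The uniform part is at most $1$ and is supported in $[0,2L]$, since $L\ge1$. It is therefore at most $(e^2L/b)\,\omega$.
- The exponential part is at most $e\,\omega$.

Since $L/b\ge2$, we have $\sqrt e\,(e^2L/b+e)\le15L/b$. ∎

### A.2 Proof of Theorem 4.1

**Privacy.** Let $D,D'$ differ at index $i$. Let $P_0$ be the output law given $i\notin S$, which is the same for both datasets. Let $P_1$ be the output law on $D$ given $i\in S$.

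Fix $S_0=S\setminus\{i\}$, and put $\Lambda_0=\Lambda(S_0)$, $\Lambda_1=\Lambda(S_0\cup\{i\})$ and $u=x_i/n$. By (1) and $r\ge1$,

$$1\le\Lambda_1/\Lambda_0\le\sqrt{1+R^{2k}}\le e^L.$$

Also $\Lambda_1\ge\|x_i\|/r$, because $1+y^{2k}\ge y^2$. Hence $\sigma\Lambda_1\ge3\sqrt\ell\,\|u\|$. Lemma 4.2, averaged over $S_0$, gives $P_1(\mathcal O)\le KP_0(\mathcal O)+\delta$. Since $qK=\epsilon/2$ and $q\le1/2$,

$$\Pr[M(D)\in\mathcal O]\le(1-q+\epsilon/2)P_0(\mathcal O)+\delta\le(1+\epsilon)(1-q)P_0(\mathcal O)+\delta\le e^\epsilon\Pr[M(D')\in\mathcal O]+\delta .$$

**Accuracy.** The hypothesis gives $n\ge C\ell\kappa^{2k/(2k-1)}\ge C\ell/\alpha^2$. Suppose all $\|x_i\|\le1$. By (F2) and a Chernoff bound, the following hold together with probability at least $1-\beta/2-2e^{-\alpha^2n/10}-e^{-n/3}-e^{-m/2}\ge1-\beta$:

- the draw is not heavy;
- $\|n^{-1}\sum_{i\in S}x_i-\bar x\|\le\alpha/2$;
- $|S|\le2n$, so that $\Lambda(S)^2\le3$;
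- the noise has norm at most $2\sqrt m\,\sigma e^U\Lambda(S)$.

The noise then has norm at most $29\sqrt{m\ell}\;n^{-(2k-1)/(2k)}\le\alpha/2$. ∎

### A.3 Proof of Proposition 4.3

Let $J=\lceil\log(2/\alpha)\rceil\le\ell$. Let $p$ be the largest odd integer with $p\le R$ and $2J(p-1)+1\le k$. Then $R/p\le3+6JR/k$. Define

$$Q(R\sin\phi)=\frac{\sin p\phi}{p\sin\phi},\qquad\psi(x)=\big(1-(1-Q(\|x\|)^2)^J\big)x.$$

The function $Q$ is an even polynomial of degree $p-1$, so $\psi$ is a polynomial of degree at most $k$. It can be evaluated from the powers of $\|x\|^2$ in depth $\log_2k+O(1)$.

For $0<\rho\le R$, we have $|Q(\rho)|\le\min\{1,R/(p\rho)\}$. Also $0\le1-(1-Q^2)^J\le\min\{1,JQ^2\}\le\sqrt J\,|Q|$. Therefore $\|\psi(x)\|\le\sqrt J R/p$ whenever $\|x\|\le R$.

For $0\le\rho\le1$, we have $p\arcsin(\rho/R)\le\pi/3$. Thus $Q(\rho)\ge0.82$ and $1-Q(\rho)^2\le1/e$. It follows that $\|\psi(x)-x\|\le\alpha/2$ whenever $\|x\|\le1$.

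Output $N^{-1}\sum_i\psi(x_i)$ plus Gaussian noise of standard deviation $6\sqrt{J\ell}\,R/(pN\epsilon)$. This is private by (F1). By (F2), at the stated sample size the noise has norm at most $\alpha/2$ with probability at least $1-\beta$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

Let $p$ be the largest odd integer not exceeding $k$. Let $y_j=\cos(j\pi/p)$ for $0\le j\le(p-1)/2$. These are the positive extremal points of the Chebyshev polynomial $T_p$. They satisfy $T_p(y_j)=(-1)^j$ and $y_j\ge\sin(\pi/(2p))\ge1/k$.

For an odd polynomial $O$ of degree at most $p$, and distinct positive nodes $\tau_j$ with the same index set, Lagrange interpolation in $t^2$ gives

$$\frac{O(t)}t=\sum_j\frac{O(\tau_j)}{\tau_j}\prod_{l\ne j}\frac{\tau_l^2-t^2}{\tau_l^2-\tau_j^2}.\tag{3}$$

Apply (3) to $T_p$ with nodes $y_j$, and let $t\to0$. The products alternate in sign with $j$, so all terms of the sum have the same sign. Hence

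$$\sum_j\frac1{y_j}\prod_{l\ne j}\big|1-y_j^2/y_l^2\big|^{-1}=|T_p'(0)|=p.\tag{4}$$

Let $E=\{\tau\in[1,\rho]:\max_\pm\|V(\pm\tau)\|\le A\}$. This set is closed, and $\lambda(E)\ge\log\rho-1>\log k$. By continuity, we can choose $\tau_j\in E$ with

$$\lambda(E\cap[\tau_j,\rho])=\log(1/y_j).$$

The complement of $E$ has measure at most $1$, so $\tau_j\ge\rho y_j/e$. For $j<l$,

$$\log(\tau_j/\tau_l)\ge\lambda(E\cap[\tau_l,\tau_j])=\log(y_j/y_l).$$

Consequently $|1-\tau_j^2/\tau_l^2|\ge|1-y_j^2/y_l^2|$ for all $j\ne l$.

Now apply (3) to $O(t)=(V(t)-V(-t))/2$. For $|t|\le1\le\tau_l$, we have $|\tau_l^2-t^2|\le\tau_l^2$. Comparing term by term with (4) gives $\|O(t)\|\le epA/\rho$. Since $2e<6$, the lemma follows. ∎

### B.2 Proof of Theorem 5.1

Accuracy forces the output to have constant total correlation with the records. We bound the share of each record by moving it along a line. Usually the output remains accurate along most of that line, and Lemma 5.2 saves a factor $k/R$. With probability $O(\beta\ell)$ it does not. In that case we use the fact that a polynomial of degree $k$ cannot grow large quickly unless it already varies on ordinary inputs, and accuracy limits the total variation of this kind.

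We may assume $\epsilon N\le\kappa^2/\beta$, since $B_k\le\kappa^2/\beta$.

**Step 1: Removing $\epsilon$.** In this appendix, let $n=\max\{\lceil\epsilon N\rceil,\lceil\alpha^{-2}\rceil\}$. Given $x_1,\dots,x_n$, run the aggregator on the $N$ vectors $\sum_ia_{li}x_i$, where

$$a_{li}=N\cdot\text{length}\Big(\big[\tfrac{l-1}N,\tfrac lN\big]\cap\big[\tfrac{i-1}n,\tfrac in\big]\Big).$$

These vectors are convex combinations of the $x_i$, and their mean is $\bar x$. Each $x_i$ affects at most $N/n+2\le3/\epsilon$ of them. By group privacy, we obtain a mechanism $M$ on $n$ records that has the same degree and accuracy and is $(3,61\delta')$-DP, where $\delta'=\delta/\epsilon$. Since $n\le2\kappa^2/\beta$, Assumption 2.3 gives

$$n\delta'\le1/m,\qquad(n+2)e^{-m/4}\le e^{-\ell}\le\delta'\le\beta,\qquad n\beta\ell\le e^\ell.\tag{5}$$

**Step 2: The hard distribution.** Let $s=1/(4\sqrt m)$ and $a=2\alpha$. Independently draw $\mu,g_1,\dots,g_n\sim\mathcal N(0,s^2I)$ and $t_1,\dots,t_n$ uniformly from $[1/2,1]$. Put

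$$x_i=\mu+t_ig_i.$$

Call the draw *regular* if $\mu$ and all $g_i$ have norm at most $1/2$. By (F2) and (5), with probability at least $1-\delta'$ the draw is regular and $\|\bar x-\mu\|\le1/(2\sqrt n)\le\alpha$. Hence

$$\Pr[\|M-\mu\|>a]\le2\beta.\tag{6}$$

The same bound holds if one $t_i$ is replaced by $0$. Let $\mathcal G$ be the set of seeds $Z$ with $\Pr[\|M-\mu\|\le a\mid Z]\ge1/2$. By Markov's inequality, $\Pr[\mathcal G]\ge1-4\beta\ge1/2$.

**Step 3: Fingerprinting.** Let $\theta$ equal $1$ on $[0,a]$, equal $0$ on $[2a,\infty)$, and be linear in between. Put $\Pi(v)=\theta(\|v\|)v$. This map is Lipschitz and satisfies $\|\Pi\|\le a$. Almost everywhere,

$$\operatorname{div}\Pi(v)=m\theta(\|v\|)+\|v\|\theta'(\|v\|)\ge m\mathbf 1\{\|v\|\le a\}-2.$$

Fix $Z$ and the $t_i$. The joint density of $(\mu,x_1,\dots,x_n)$ has logarithmic gradient $s^{-2}(\sum_ig_i/t_i-\mu)$ with respect to $\mu$. Integrating by parts in $\mu$, with the $x_i$ held fixed, gives

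$$\sum_i\mathbb E\frac{\langle\Pi(M-\mu),g_i\rangle}{t_i}=\mathbb E\langle\Pi(M-\mu),\mu\rangle+s^2\,\mathbb E(\operatorname{div}\Pi)(M-\mu).$$

Now average over the $t_i$. For $Z\in\mathcal G$, the right side is at least $-a/4+1/32-1/(8m)\ge1/64$. Therefore

$$\sum_i\Gamma_i\ge\frac1{128},\qquad\text{where }\ \Gamma_i=\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\langle\Pi(M-\mu),g_i\rangle}{t_i}\Big].\tag{7}$$

**Step 4: Privacy along a line.** Fix $i$ and define

$$V(\tau)=M(x_1,\dots,x_{i-1},\mu+\tau g_i,x_{i+1},\dots,x_n;Z)-\mu .$$

This is a polynomial in $\tau$ of degree at most $k$. Let $\gamma=s\sqrt{2\ell}$. Call $\tau$ *exposed* if $|\langle V(\tau),g_i\rangle|>\gamma\|V(\tau)\|$, and *far* if $\|V(\tau)\|>a$.

The vector $V(0)$ is independent of $g_i$, so $0$ is exposed with probability at most $2e^{-\ell}$. By Step 2, it is far with probability at most $2\beta$.

Condition on a regular draw. For $|\tau|\le R$, the datasets at $\tau$ and at $0$ are neighbors within the privacy domain. Each of the two events says that the output lies in a fixed set. Applying privacy and then averaging gives

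$$\Pr[\tau\text{ is exposed}]\le C\delta',\qquad\Pr[\tau\text{ is far}]\le C\beta.\tag{8}$$

The same argument applies at $\tau=\pm t_i$. Define two events:

- $X_i$: one of $\pm t_i$ is exposed, or $\lambda\{\tau\in[1,R]:\tau\text{ or }-\tau\text{ is exposed}\}>1/2$.
- $W_i$: $\lambda\{\tau\in[1,R]:\tau\text{ or }-\tau\text{ is far}\}>1/2$.

Since $\lambda([1,R])\le\ell$, Fubini's theorem and Markov's inequality turn (8) into

$$\Pr[X_i]\le C\delta'\ell,\qquad\Pr[W_i]\le C\beta\ell.\tag{9}$$

**Step 5: From correlation to an increment.** Let $\Psi(v)=\langle\Pi(v),g_i\rangle$ and $v_\pm=V(\pm t_i)$. The symmetry $g_i\mapsto-g_i$ gives

$$\Gamma_i=\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\Psi(v_+)-\Psi(v_-)}{2t_i}\Big]\le\mathbb E\big[\mathbf 1_{\mathcal G}\,|\Psi(v_+)-\Psi(v_-)|\big].$$

The event $X_i$ contributes at most $2a\,\mathbb E[\|g_i\|\mathbf 1_{X_i}]\le2a(\Pr[X_i]+e^{-m/4})$. By (5) and (9), these contributions sum to at most $C\ell/m\le1/256$.

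Introduce the norm $\|v\|_*=\max\{\|v\|,|\langle v,g_i\rangle|/\gamma\}$. It agrees with the Euclidean norm at $V(\tau)$ whenever $\tau$ is not exposed. Set

$$\Delta_i=\min\{a,\|v_+-v_-\|_*\}$$

if $Z\in\mathcal G$, the event $X_i$ fails, and $\min_\pm\|v_\pm\|\le2a$. Otherwise set $\Delta_i=0$.

We claim that $|\Psi(v_+)-\Psi(v_-)|\le3\gamma\Delta_i$ on $\mathcal G\setminus X_i$. If both $\|v_\pm\|$ exceed $2a$, the left side vanishes. Otherwise assume, by symmetry, that $\|v_+\|\le2a$, and write $\theta_\pm=\theta(\|v_\pm\|)$. Then

$$|\Psi(v_+)-\Psi(v_-)|\le|\theta_+-\theta_-|\,|\langle v_+,g_i\rangle|+|\langle v_+-v_-,g_i\rangle|\le3\gamma\|v_+-v_-\|_* .$$

Also $|\Psi(v_\pm)|\le\gamma a$, which proves the claim. Since $\gamma a\le\sqrt\ell/\kappa$, inequality (7) yields

$$\sum_i\mathbb E[\Delta_i/a]\ge c\kappa/\sqrt\ell.\tag{10}$$

**Step 6: Bounding each increment.** Let $\bar V=\mathbb E_tV(t)$ and $I_i=\mathbb E_t\|V(t)-\bar V\|^2$, where $t$ is uniform on $[1/2,1]$ and all other variables are fixed.

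**Claim B.1.** $\ \Delta_i/a\le Ck/R+\mathbf 1_{\mathcal G\cap W_i}\min\{1,\ Ck(I_i/a^2)^{1/(2k)}\}$.

*Proof.* Assume $\Delta_i>0$. First suppose that $W_i$ fails. If $R\ge3k$, apply Lemma 5.2 in the norm $\|\cdot\|_*$ with $\rho=R$ and $A=a$. This gives $\Delta_i\le6ka/R$. If $R<3k$, the same bound follows from $\Delta_i\le a$.

For the remaining case, expand $V-\bar V$ in the orthonormal basis $\sqrt{2j+1}\,\mathsf L_j(4t-3)$, where $\mathsf L_j$ is the Legendre polynomial of degree $j$. Recall that $|\mathsf L_j(y)|\le(2Y)^j$ for $|y|\le Y$ and $Y\ge1$. For $\rho\ge1$ and $|\tau|\le\rho$, Cauchy–Schwarz gives

$$\|V(\tau)-\bar V\|\le(k+1)(14\rho)^k\sqrt{I_i}\le(28\rho)^k\sqrt{I_i}.$$

Take $\rho=\min\{R,(a^2/I_i)^{1/(2k)}/28\}$. If $\rho\ge3k$, then $V$ stays within $a$ of $\bar V$ on $[-\rho,\rho]$. One of $v_\pm$ has norm at most $2a$, so $\|V\|\le4a$ on this interval. Lemma 5.2 in the norm $\|\cdot\|_*$ then gives $\Delta_i\le24ka/\rho$. If $\rho<3k$, this bound again follows from $\Delta_i\le a$. Substituting the value of $\rho$, and using $\Delta_i\le a$, proves the claim. ∎

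**Claim B.2.** $\ \sum_i\mathbb E[\mathbf 1_{\mathcal G}I_i]\le k(Ck)^{4k}a^2$.

*Proof.* Fix $Z$, $\mu$ and the $g_i$. Then $M-\mu$ has total degree at most $k$ in $(t_1,\dots,t_n)$. Expand it in the product Legendre basis. The mean of $I_i$ is the sum of the squared norms of the coefficients of those basis elements that depend on $t_i$. Each element that occurs depends on at most $k$ variables. Therefore

$$\sum_i\mathbb E[I_i\mid Z]\le k\,\mathbb E[\|M-\mu\|^2\mid Z].$$

For fixed $Z$, the function $\|M-\mu\|^2$ is a polynomial of degree at most $4k$ in $\mu$, the $g_i$ and the $t_i$, whose joint law is log-concave. For $Z\in\mathcal G$, it is at most $a^2$ with probability at least $1/2$. By (F3), its mean is at most $(Ck)^{4k}a^2$. ∎

**Step 7: Summing.** If $k\le\ell$, Hölder's inequality, (9) and Claim B.2 give

$$\sum_i\mathbb E\big[\mathbf 1_{\mathcal G\cap W_i}\,k(I_i/a^2)^{\frac1{2k}}\big]\le k\Big(\sum_i\Pr[W_i]\Big)^{1-\frac1{2k}}\big(k(Ck)^{4k}\big)^{\frac1{2k}}\le C\ell^3(n\beta\ell)^{1-\frac1{2k}}.$$

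If $k>\ell$, we use the other term of the minimum in Claim B.1. By (9) and (5), $\sum_i\Pr[W_i]\le Cn\beta\ell\le C(n\beta\ell)^{1-1/(2k)}$. In both cases, (10) and Claim B.1 imply

$$c\kappa/\sqrt\ell\le nk/R+\ell^3(n\beta\ell)^{1-\frac1{2k}}.$$

Since $2k/(2k-1)\le2$, it follows that

$$n\ge\frac{c\kappa R}{k\sqrt\ell}\qquad\text{or}\qquad n\ge\frac{c\,\kappa^{2k/(2k-1)}}{\beta\ell^8}.$$

Because $\Delta_i\le a$, inequality (10) also gives $n\ge c\kappa/\sqrt\ell$. Together these bounds show that $n\ge cB_k/\ell^8$.

Finally, $\lceil\alpha^{-2}\rceil\le2\kappa m^{-1/6}\le2\kappa\ell^{-2/3}<c\kappa/\sqrt\ell$, since $\ell$ is large. Hence $n=\lceil\epsilon N\rceil\ge2$, and $\epsilon N\ge n/2$. ∎

## C Proof of Theorem 6.1

The differing record takes part in at most one step. We imitate that step by a heavy draw, and then use the fact that heavy draws are few.

Fix the differing record. Let $P_0$ be the law of the execution when this record is unused, which is the same on $D$ and $D'$. Let $P_t$ be the law on $D$ when it belongs to $S_t$. Condition on the assignments of the other records. The two executions then use the same transition rule at every step except step $t$.

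At step $t$, the history fixes $w_t$ and the gradient $x$ of the differing record. Without that record, the noise scale is $\sigma e^U\Lambda_0$ for some $\Lambda_0\ge F(w_t)\ge1$. With it, the scale is $\sigma e^U\Lambda_1$, where $\Lambda_1^2=\Lambda_0^2+(\|x\|/r)^{2k}$. By (2), $\|x\|^k\le R^kF(w_t)$. Thus, for every value of $w_t$,

$$\Lambda_0\le\Lambda_1\le e^L\Lambda_0\qquad\text{and}\qquad\Lambda_1\ge\|x\|/r.$$

Apply Lemma 4.2, taking $f$ to be the probability that the completed trajectory lies in $\mathcal O$, given the history and the noisy gradient at step $t$. After averaging,

$$P_t(\mathcal O)\le K\,P_0(\mathcal O\cap\{\text{draw }t\text{ is heavy}\})+\delta,\qquad K=30k\ell T/\beta .$$

Let $Y$ be the number of heavy draws and let $J=\lceil\ell\rceil\le2\ell$. Since $\Pr[Y\ge j]\le(\beta/2)^j/j!$, we have $\mathbb E[Y\mathbf 1\{Y>J\}]\le4^{-J}\le\delta/2$. Summing over $t$ gives

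$$\Pr_D[\mathcal O]\le(1-Tq)P_0(\mathcal O)+qK\big(JP_0(\mathcal O)+\delta/2\big)+Tq\delta .$$

Here $qKJ\le\epsilon/2$ and $Tq\le1/2$. The right side is therefore at most

$$(1+\epsilon)(1-Tq)P_0(\mathcal O)+\delta\le e^\epsilon\Pr_{D'}[\mathcal O]+\delta.$$

For the remaining assertions, a union bound shows that some draw is heavy with probability at most $Tb=\beta/2$. At a step satisfying the stated conditions, $e^U\le e$, and the squared scale factor is at most $F(w_t)^2+2n/r^{2k}\le6$. The standard deviation is thus at most $e\sqrt6\,\sigma\le20r\sqrt\ell/n$. ∎
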